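# A Cubic Threshold for Tree Search with Exact, Independent Gaussian Value Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian planners often describe each action value by a Gaussian and treat the leaves of the search tree as independent. We ask how large a search budget $T$ is needed when this model is exactly right after every sequence of expansions. We consider deterministic trees of depth $H$, with at most $A$ actions per state and standard deviations at most one at the root. For bounded $A$, the critical exponent of $H$ is three.

For every $\gamma\in(0,1]$ and all large $H$, we construct a prior with $A=2$ on which every algorithm with $T\le H^{3-\gamma}$ has Bayesian regret $\Omega_\gamma(T/\log^3H)$ and returns a plan with expected loss $\Omega_\gamma(1)$. Conversely, on every prior in the class, exact Thompson sampling has regret $O_\gamma(T^{1-\gamma^2/4000})$ once $T\ge(AH)^{3+\gamma}$. A Bayes-UCB search finds an exactly optimal plan, with high probability, in polynomially many expansions. The shape of the posterior matters: with Gumbel posteriors, every algorithm can need exponentially many expansions.

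## 1. Introduction

An online planner can inspect only a small part of its tree of future actions, and it relies on value estimates to decide which part. Greshler et al. (2024) proposed that these estimates carry uncertainty. In their implementation, a network reports a Gaussian for each action value, the reports are treated as independent posteriors, and the search follows Thompson sampling or an upper quantile.

For general priors with bounded rewards, they state the regret bound $HR_{\max}\sqrt{|\mathcal Z|\,\mathcal H(z^*)\,T/2}$. Here $|\mathcal Z|$ is the size of the full tree and $\mathcal H(z^*)$ is the entropy of the optimal branch. Unless this entropy is small, the bound is informative only for budgets comparable to $|\mathcal Z|$, which can be exponential in $H$. We ask how far the guarantee can be improved if the model behind their implementation is correct.

Correct posteriors alone do not make search easy. Suppose that both actions at every state have the same posterior, so that nothing distinguishes them until the last step. The planner then has no guidance at all. Gaussian posteriors, however, cannot behave this way. If a state always has two independent children with the same non-degenerate Gaussian law, its value is their maximum, which is not Gaussian. Requiring a Gaussian at *every* node therefore restricts how good branches can be hidden. We measure the strength of this restriction.

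Our first contribution is a prior that has exact, independent Gaussian posteriors and defeats every algorithm with budget $H^{3-\gamma}$. It is a branching process based on the fact that a fair choice between the maximum and the minimum of two independent copies of a Gaussian is again that Gaussian.

Our second contribution is a converse. On every prior with such posteriors, the selection rule of Greshler et al. has vanishing average regret beyond $(AH)^{3+\gamma}$ expansions. No assumption on gaps, entropy or decay of the errors is needed. In this model and for bounded $A$, the required budget thus drops from the size of the tree to $H^{3+o(1)}$, and no algorithm improves the exponent. Finally, we show that even exact planning has polynomial cost.

## 2. Planning with Gaussian Posteriors

We study the search performed at one step of online planning. The theorems are proved in Appendix A. Logarithms are natural.

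### 2.1 Bayesian Tree Search

Consider a random tree whose terminal nodes all have depth $H$. Every other node has between $1$ and $A$ children, where $A\ge2$. A non-root node represents a state-action pair and is addressed by its action sequence.

The *value* $Q_u$ of a node is the largest total return of a complete branch through it. Thus $Q_v=\max_c Q_c$ over the children of $v$. We write $Q^*$ for the value of the root. Each non-root node has a *label* $(\mu_u,\sigma_u)$, which is the network's report with the rewards collected so far added to the mean. A terminal node has label $(Q_u,0)$.

The search starts with the root expanded. Its *leaves* $\mathcal Z_t$ are the nodes that have been revealed but not expanded before iteration $t$. Using its history $\mathcal F_t$ and an independent random seed, the search selects $z_t\in\mathcal Z_t$ and observes the children of $z_t$ with their labels. Selecting a terminal node reveals nothing, and that node remains a leaf.

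Let $A_{\rm root}(z)$ be the root action leading to $z$. Following Greshler et al., define

$$\mathrm{Regret}(T)=\sum_{t=1}^T\big[Q^*-Q_{A_{\rm root}(z_t)}\big].$$

A *plan* is a complete branch, not necessarily explored. Its *loss* is $Q^*$ minus its return.

Let $\mathcal G_u$ be the $\sigma$-algebra generated by the presence and labels of all nodes other than the strict descendants of $u$.

**Assumption 1.** For every non-root $u$, on the event that $u$ is present, the conditional law of $Q_u$ given $\mathcal G_u$ is $\mathcal N(\mu_u,\sigma_u^2)$. Nodes of depth one have $\sigma_u\le1$.

The second sentence fixes the scale. The first is equivalent to the following statement: *under every search rule, given the history, the leaf values are independent and have the reported laws.* In one direction, while $u$ is a leaf, the history and the other leaf values are determined by $\mathcal G_u$ and the seed. In the other, consider the rule that expands every available node except $u$.

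Assumption 1 is therefore the independence hypothesis in Proposition 1 of Greshler et al., combined with the Gaussian posterior of their Section 2.5, for every order of expansion.

### 2.2 A Hard Gaussian Prior

Let a node with label $(\mu,\sigma)$ make one of two moves, each with probability $1/2$:

- **Split.** It has two children, both labeled $(\mu,\sigma)$.
- **Shrink.** It has one child, labeled $\big(\mu-\sigma|\xi|/\sqrt2,\ \sigma/\sqrt2\big)$, where $\xi\sim\mathcal N(0,1)$.

Suppose that the children have independent values with their reported laws, and let $X_1,X_2$ be independent $\mathcal N(\mu,\sigma^2)$ variables. After a split, the parent's value has the law of $\max(X_1,X_2)$. After a shrink, it has the law of

$$\frac{X_1+X_2}{2}-\frac{|X_1-X_2|}{2}=\min(X_1,X_2),$$

because the sum and the difference are independent. The equal mixture of these two laws is exactly $\mathcal N(\mu,\sigma^2)$.

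We run this process for half of the depth. We then hide each remaining value at the end of a corridor of forced moves.

**Theorem 1.** For every $\gamma\in(0,1]$ there is $c_\gamma>0$ such that, for all sufficiently large $H$, some prior with $A=2$ satisfies Assumption 1 and has the following properties. For every search rule, even one that knows the prior, and every $T\le H^{3-\gamma}$:

(a) any plan returned after $T$ iterations has expected loss at least $c_\gamma$;

(b) $\mathbb E[\mathrm{Regret}(T)]\ge c_\gamma T/\log^3H$.

Informally, the exponent arises as follows. Let $p$ be the probability that a node's value exceeds a fixed target. A branch that meets the target waits about $1/p$ generations for its next shrink, which replaces $p$ by about $p^2$. Depth $H$ therefore allows $p$ to fall to about $H^{-2}$. The planner must then try about $H^2$ corridors, each of length of order $H$.

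### 2.3 Thompson Sampling Attains the Exponent

Let $z_t^*$ be the leaf on the optimal branch, with all ties broken lexicographically. Thompson sampling, as in Eq. (4) of Greshler et al., selects leaves according to

$$P(z_t=z\mid\mathcal F_t)=P(z_t^*=z\mid\mathcal F_t).\tag{1}$$

Under Assumption 1, it suffices to draw one sample from each leaf's Gaussian and select the largest. Only the labels are needed.

**Theorem 2.** For every $\gamma\in(0,1]$ there is $C_\gamma$ such that, under Assumption 1 and for every $T\ge(AH)^{3+\gamma}$, rule (1) satisfies

$$\mathbb E[\mathrm{Regret}(T)]\le C_\gamma T^{1-\gamma^2/4000}.$$

Moreover, a restarted version of rule (1), followed by greedy descent, uses at most $C_\gamma T$ expansions and returns a plan with expected loss at most $C_\gamma T^{-\gamma^2/4000}$.

The main step concerns the residuals $(Q^*-\mu_u)/\sigma_u$ along the optimal branch. That branch is selected from exponentially many, so a union bound controls them only at scale $\sqrt{H\log A}$. We show that, with high probability, they are at most about $2\sqrt{\log(AH)}$ until $\sigma_u$ is small. For bounded $A$, the Gaussian tail at this level is about $H^{-2}$, as in our construction.

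**Remark.** Theorem 2 concerns rule (1) itself. The forward sampling routine of Greshler et al. draws fresh samples at each level and, contrary to their Proposition 1, can have a different law. Let one root action have known value $0$, and let the other lead to leaves labeled $(0,1)$ and $(-1,0)$. The last leaf is never optimal, yet forward sampling selects it with probability $\Phi(-1)/2$. We give no upper bound for that routine.

### 2.4 Exact Planning via Bayes-UCB

Consider the rule that selects the leaf with the largest index $\mu_u+\lambda\sigma_u$. This is a fixed-quantile version of Bayes-UCB (Kaufmann et al., 2012), applied to all leaves together. When the selected leaf has $\sigma_u=0$, the rule completes the branch by repeatedly taking the child with the largest mean, and stops.

**Theorem 3.** Under Assumption 1, let $\delta\in(0,1)$ and

$$\lambda=\sqrt{2\log(AH)}+2\sqrt{2\log(6H^2/\delta)}.$$

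With probability at least $1-\delta$, this rule returns an optimal plan within $(AH/\delta)^{C}$ expansions, where $C$ is a universal constant.

The following example shows that Theorems 2 and 3 do not follow from correctness and independence alone.

**Example 1.** Take the complete binary tree of depth $H\ge3$, with independent terminal values whose distribution function is $\exp(-2^{1-H}e^{-x})$. The leaf posteriors are always independent Gumbel laws of scale one.

Let $t\le T\le2^{H-3}$. At most $2^{H-2}$ terminal values are revealed before iteration $t$, so with probability at least $1/2$ none of them is positive. Given the history, all unrevealed values below the selected root action are nonpositive with probability at least $1/e$. Independently, some unrevealed value below the other action exceeds $1$ with probability at least $1-e^{-1/(2e)}$. Multiplying these probabilities, every search rule has $\mathbb E[\mathrm{Regret}(T)]\ge0.03\,T$.

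## 3. Related Work

The closest work is Greshler et al. (2024), from which we take the search model, the regret and rule (1). Their analysis uses the information ratio of Russo and Van Roy (2016). It assumes bounded rewards, whereas Gaussian values are unbounded, so neither set of hypotheses contains the other.

Gaussian value distributions also appear in Tesauro et al. (2010), Grosse et al. (2021) and Dam et al. (2023), where they serve as approximations. Dorard and Shawe-Taylor (2010) place a Gaussian process on complete branches, so their interior values are maxima of Gaussians. To our knowledge, the search complexity implied by exact Gaussian posteriors at all nodes has not been determined before.

Another line of work specifies the law of a heuristic *given the true value* (Huyn et al., 1980; Asai, 2026). Assumption 1 conditions in the opposite direction. Karp and Pearl (1983) and Pemantle (2009) study search with independent random edge weights. Coquelin and Munos (2007) and Orseau and Munos (2024) construct hard trees for UCT and its variants, while Theorem 1 applies to every rule. For independent arms, Sellke and Valiant (2026) show that Thompson sampling makes at most twice the expected mistakes of any policy. That comparison does not determine the cost of the best policy, which is our question.

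Several of our tools have precedents. Viewing a branching process from a distinguished branch is the spine method (Lyons et al., 1995). Bounding search cost by depth divided by a probability appears in Orseau et al. (2018). Our regret decomposition is that of Russo and Van Roy (2014). The stability of Gumbel laws under maxima, used in Example 1, also underlies A\* sampling (Maddison et al., 2014).

## 4. Discussion

Exact, independent Gaussian value posteriors are a strong assumption about a planning problem. They permit a cubic search cost, but they rule out an exponential one. Consequently, on a family of problems for which no efficient planner finds optimal plans with high probability, no efficiently computable network can supply such posteriors. Example 1 shows that the Gumbel family has no such restriction. This suggests examining the shape of an uncertainty model as well as the accuracy of its variances.

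Our upper bounds require Assumption 1 exactly, and we have not quantified their stability under miscalibration. Our lower bound uses states with a single available action, and its constant decays quickly as $\gamma\to0$. The factors of order $H^{o(1)}$ at the threshold remain open, as does the best exponent for exact planning.

## A. Proofs

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. We use the standard facts that $\phi/\bar\Phi$ is increasing on $\mathbb R$ and that, for $t>0$,

$$\bar\Phi(t)\le e^{-t^2/2},\qquad t\le\frac{\phi(t)}{\bar\Phi(t)}\le t+\frac1t.\tag{2}$$

Write $p_u(x)=P(\mathcal N(\mu_u,\sigma_u^2)>x)$, and let $f_u$ be the corresponding density when $\sigma_u>0$. Let $Y_u$ be the largest terminal value outside the subtree of $u$, or $-\infty$ if there is none. Then $Y_u$ is $\mathcal G_u$-measurable, and $\mathcal G_v\subseteq\mathcal G_u$ when $u$ descends from $v$. Sums over nodes include only those present.

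Let $v_1,\dots,v_H$ be the optimal branch, and put $\sigma_k=\sigma_{v_k}$. When $\sigma_k>0$, define the residual

$$R_k=(Q^*-\mu_{v_k})/\sigma_k .$$

Events involving $R_k$ include the requirement $\sigma_k>0$.

**Lemma 1.** Under Assumption 1, the following hold.

(i) Almost surely, $\sigma$ is nonincreasing along every branch.

(ii) Let $v$ be neither the root nor terminal, let $y$ be $\mathcal G_v$-measurable, and let $0<\eta\le1/(AH)$. Summing over the children of $v$,

$$\mathbb E\Big[\sum_c\min\{p_c(y),\eta\}\,\Big|\,\mathcal G_v\Big]\le(1+1/H)\,p_v(y).$$

(iii) At each depth, $\mathbb E\sum_v p_v(Y_v)\le1$. In particular, the expected number of nodes at that depth with $\sigma_v>0$ and $Y_v\le\mu_v+\lambda\sigma_v$ is at most $1/\bar\Phi(\lambda)$.

*Proof.* The values of the siblings of $c$ are $\mathcal G_c$-measurable. Hence, given $\mathcal G_v$ and the children's labels, the children's values are independent with the reported laws. It follows that

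$$p_v(y)=\mathbb E\Big[1-\prod_c(1-p_c(y))\,\Big|\,\mathcal G_v\Big].\tag{3}$$

(i) If $\sigma_v>0$, then (3) shows that $p_c(y)/p_v(y)$ has conditional mean at most one. On $\{\sigma_c>\sigma_v\}$ this ratio tends to infinity with $y$, so that event is null by Fatou's lemma. If $\sigma_v=0$, take $y=\mu_v$ in (3).

(ii) Let $L=\sum_c\min\{p_c(y),\eta\}\le1/H$. Then

$$1-\prod_c(1-p_c(y))\ge1-e^{-L}\ge \frac{L}{1+L}\ge \frac{L}{1+1/H}.$$

Now apply (3).

(iii) The events $\{Q_v>Y_v\}$ at a given depth are disjoint. Each node being counted has $p_v(Y_v)\ge\bar\Phi(\lambda)$. ∎

The next proposition bounds all the residuals, however small the standard deviations become.

**Proposition 1.** Under Assumption 1, let $b=\sqrt{2\log(AH)}$ and $h>0$. Then

$$P(R_k>b+2h\text{ for some }k)\le3H^2e^{-h^2/2}.$$

*Proof.* We have $P(R_1>b+h)\le A\bar\Phi(b+h)\le e^{-h^2/2}$. Outside this event, a residual above $b+2h$ requires a pair $j<k$ with

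$$R_j\le b+h,\qquad R_i>b+h\ \ (j<i\le k),\qquad R_k>b+2h.\tag{4}$$

Fix $j<k$ and a node $v$ of depth $j$ with $\sigma_v>0$. Define barriers on $v$ and on its descendants of positive standard deviation by

$$B_v=Y_v-h\sigma_v,\qquad B_c=\max\{B_w,\ \mu_c+b\sigma_c\}\quad\text{for a child $c$ of $w$}.$$

Each $B_w$ is $\mathcal G_w$-measurable, and $p_c(B_c)=\min\{p_c(B_w),\bar\Phi(b)\}$. Iterating Lemma 1(ii) gives

$$\mathbb E\Big[\sum_u p_u(B_u)\,\Big|\,\mathcal G_v\Big]\le e\,p_v(B_v),\tag{5}$$

where $u$ ranges over these descendants at depth $k$.

Let $\rho(t)=\bar\Phi(t+h)/\bar\Phi(t)$, which is decreasing. Suppose that (4) holds with $v_j=v$ and $v_k=u$. By Lemma 1(i), $Q_u\ge B_u+h\sigma_u$. Also $Q_u>\mu_u+(b+2h)\sigma_u$. With $t=(B_u-\mu_u)/\sigma_u$, the probability of these two inequalities given $\mathcal G_u$ is

$$\bar\Phi\big(\max\{t,b+h\}+h\big)\le\rho(b+h)\,\bar\Phi(t)=\rho(b+h)\,p_u(B_u).$$

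Moreover, $R_j\le b+h$ forces the $\mathcal G_v$-measurable event $B_v\le\mu_v+b\sigma_v$. On this event, $p_v(B_v)\le p_v(Y_v)/\rho(b)$.

Sum over $u$ using (5), and then over $v$ using Lemma 1(iii). The probability of (4) is at most $e\rho(b+h)/\rho(b)$. Integrating the second part of (2), and using $b\ge1$, gives

$$\rho(b+h)\le e^{-bh-3h^2/2},\qquad \rho(b)\ge\frac{e^{-bh-h^2/2}}{1+h}.$$

Each pair thus contributes at most $e(1+h)e^{-h^2}\le4e^{-h^2/2}$, and there are at most $H^2/2$ pairs. ∎

### A.1 Proof of Theorem 1

We first control the branching process, then define the prior, and finally prove the two bounds.

Start the process of Section 2.2 from a node $o$ with label $(0,1)$, using independent randomness at all nodes. The *type* of a node is the number of shrinks on its path from $o$. A node of type $j$ has $\sigma^2=2^{-j}$ and $\mu\le0$.

**Lemma 2.** Let $\pi_j(n)$ be the probability that generation $n$ contains a node of type at most $j$. For all $j,n\ge0$,

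$$\pi_j(n)\le2\Big(\frac4{n+4}\Big)^{2^{-j}}.$$

*Proof.* Put $\pi_{-1}=0$. Conditioning on the first move gives

$$\pi_j(n+1)=\pi_j(n)-\tfrac12\pi_j(n)^2+\tfrac12\pi_{j-1}(n).$$

We use induction on $n$, the case $n=0$ being clear. Let $w=(4/(n+4))^{2^{-j}}$, so that $4/(n+4)\le w\le1$. The induction hypothesis gives $\pi_j(n)\le2w$ and $\pi_{j-1}(n)\le2w^2$. Since $x-x^2/2\le(1-w)x+w^2/2$ for all $x$,

$$\pi_j(n+1)\le2w(1-w)+\tfrac32w^2=2w\Big(1-\frac w4\Big)\le2w\,\frac{n+4}{n+5}\le2w\Big(\frac{n+4}{n+5}\Big)^{2^{-j}}.\qquad∎$$

**The prior.** Let $n=\lfloor H/2\rfloor$, $\ell=\log(1+n/4)$ and $X=24/\gamma$. For large $H$ there is an integer $j\ge0$ with

$$x_0:=\sqrt{2^{1-j}\ell}\in[X,\sqrt2X).$$

The root has two actions.

- The *safe* action has label $(S,0)$, where $S$ is uniform on $[x_0-4,x_0]$ and independent of everything else. It is followed by forced moves with the same label.
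- The *risky* action is $o$, from which the process runs for $n$ generations. Each node $u$ of generation $n$ starts a *corridor* of forced moves that keeps its label until depth $H-1$. The terminal value is drawn independently from $\mathcal N(\mu_u,\sigma_u^2)$.

All reward is paid on the last move. Given its label and depth, the subtree of a node is independent of the rest of the tree. Backward induction with the identity of Section 2.2 therefore verifies Assumption 1.

We give the algorithm $S$ and the *skeleton*, meaning generations $0,\dots,n$ with their labels, for free. Given these, the corridor values are independent. Revealing one of them, which we call *opening* its corridor, takes $H-1-n\ge H/3$ expansions. So at most $m=\lfloor3H^{2-\gamma}\rfloor$ corridors are opened.

Let $\mathcal E$ be the event that all corridors have type greater than $j$. It is determined by the skeleton. On $\mathcal E$, every corridor has $\mu_u\le0$ and $\sigma_u^2\le x_0^2/(4\ell)$, and hence

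$$p_u(x_0-3)\le e^{-2\ell(1-3/x_0)^2}\le e^{-(2-\gamma/2)\ell}=:p_*.\tag{6}$$

Note that $(m+1)p_*=O(H^{-\gamma/2})$. Lemma 2 gives $P(\mathcal E^c)\le2e^{-x_0^2/2}$. Since $x_0\ge24$,

$$P\big(\mathcal E,\ Q_o\in[x_0-2,x_0-1]\big)\ge\phi(x_0-1)-2e^{-x_0^2/2}\ge e^{-x_0^2/2}\ge e^{-X^2}=:\kappa.\tag{7}$$

**Part (a).** If the returned plan is risky, count its corridor as opened. By (6), the probability that $\mathcal E$ holds and some opened corridor has value above $x_0-3$ is at most $(m+1)p_*$.

With probability at least $\kappa/4$, the event in (7) holds and $S\le x_0-3$. In that case the loss is at least one, unless such a corridor was opened. The expected loss is therefore at least $\kappa/4-(m+1)p_*$, which exceeds $\kappa/8$ for large $H$.

**Part (b).** Fix $t\le T$ and let $d=1/\log H$. Let $E_0$ be the event that all corridor values are at most $S-d$. Let $E_u$ be the event that $Q_u>S+d$ and all other corridor values are at most $S-d$. These events are disjoint.

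Condition on the seed, on a skeleton in $\mathcal E$, and on a value of $S$ with $S-d\ge x_0-3$. Under this conditioning, define

$$P_0=P(E_0),\qquad w_u=\frac{p_u(S+d)}{1-p_u(S-d)},\qquad W=\sum_uw_u.$$

For large $H$, (6) gives $w_u\le2p_u(S-d)\le2p_*$.

Let $C_u$ be the event that the algorithm selects the safe action at iteration $t$ without having opened $u$. This event does not depend on $Q_u$, so

$$P(E_u\cap C_u)=w_u\,P(E_0\cap C_u).$$

The regret at iteration $t$ is at least $d$ on $E_u\cap C_u$. It is also at least $d$ on $E_0$ when the risky action is selected. The unopened corridors have total weight at least $W-2mp_*$. The conditional expected regret is therefore at least

$$d\Big[P(E_0,\text{risky})+(W-2mp_*)P(E_0,\text{safe})\Big]\ge d\big[P_0\min\{1,W\}-2mp_*\big].$$

We have $P_0\le e^{-W/2}$, so $P_0W^2\le16/e^2<3$. Considering $W\le1$ and $W>1$ separately gives $P_0\min\{1,W\}\ge(P_0W)^2/3$. Also, $P_0W$ is the conditional probability of $\bigcup_uE_u$. Removing the conditioning and using Jensen's inequality,

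$$\mathbb E\big[Q^*-Q_{A_{\rm root}(z_t)}\big]\ge d\big[P(D)^2/3-2mp_*\big],\tag{8}$$

where $D=\mathcal E\cap\{S-d\ge x_0-3\}\cap\bigcup_uE_u$.

It remains to bound $P(D)$. Put $\lambda=7\sqrt{\log H}$. Let $D_u$ be the event that the event in (7) holds, $u$ is the best corridor, and $Q_u\le\mu_u+\lambda\sigma_u$. Apply Proposition 1, with $h=\sqrt{6\log H}$, to the tree with the safe action removed. For large $H$ it gives

$$\sum_uP(D_u)\ge\kappa-3/H\ge\kappa/2.$$

On $D_u$ we have $1\le Q_u-\mu_u\le\lambda\sigma_u$, so $\sigma_u\ge1/\lambda$. Increasing $Q_u$ by $3d$, with the skeleton and the other values fixed, multiplies the density by

$$\exp\Big(-\frac{3d(Q_u-\mu_u)}{\sigma_u^2}-\frac{9d^2}{2\sigma_u^2}\Big)\ge e^{-8d\lambda^2}\ge e^{-400}.$$

On the shifted event, $Q_u$ exceeds every other corridor value by at least $3d$, and $Q_u\in[x_0-2+3d,\ x_0-1+3d]$. The shifted events are disjoint for different $u$.

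On each of them, $S$ falls in $(Q_u-2d,\ Q_u-d)$ with conditional probability $d/4$, and then $D$ holds. Thus $P(D)\ge e^{-400}\kappa d/8$. Since $mp_*=o(d^2)$, the right side of (8) is at least $c_\gamma d^3$ for large $H$. Summing over $t$ completes the proof. ∎

### A.2 Proof of Theorem 2

We construct two supermartingales along the optimal branch, use them to sharpen Proposition 1, and then bound the regret.

Let $\mathcal O_k$ be generated by $Q^*$ and by $v_1,\dots,v_k$ with their labels. Fix $a,h\ge0$ and $b\ge\sqrt{2\log(AH)}$. When $\sigma_k>0$, define

$$M_k=\frac{f_{v_k}(Q^*+a)}{f_{v_k}(Q^*)},\qquad N_k=\frac{\min\{p_{v_k}(Q^*-h\sigma_k),\ \bar\Phi(b)\}}{f_{v_k}(Q^*)}.$$

Set both to zero when $\sigma_k=0$.

**Lemma 3.** For $k<H$, we have $\mathbb E[M_{k+1}\mid\mathcal O_k]\le M_k$. On $\{R_k\ge b+h\}$, we also have $\mathbb E[N_{k+1}\mid\mathcal O_k]\le(1+1/H)N_k$.

*Proof.* By Lemma 1(i), we may restrict to $\sigma_k>0$. Fix $v$ of depth $k$. Let $\psi\ge0$ be an $\mathcal O_k$-measurable variable supported on $\{v_k=v,\ \sigma_v>0\}$. On that event write $\psi=\psi_v(Q^*)$, where the function $\psi_v$ is determined by the labels on the path to $v$ and vanishes if $\sigma_v=0$. Put

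$$\chi(x)=\psi_v(x)\mathbf 1\{Y_v<x\},$$

which is $\mathcal G_v$-measurable.

Let $g_u(x)\ge0$ be a function of $x$ and the label of $u$. Interpret $g_u$ and $g_u/f_u$ as zero if $\sigma_u=0$. Let $Y'_c$ be the largest value of a sibling of $c$, or $-\infty$ if there is none.

Up to null sets, a node with $\sigma_u>0$ lies on the optimal branch exactly when $Q_u>Y_u$. Conditioning on $\mathcal G_v$ and on $\mathcal G_c$, respectively, gives

$$\mathbb E\Big[\psi\,\frac{g_{v_k}(Q^*)}{f_{v_k}(Q^*)}\Big]=\mathbb E\int\chi(x)\,g_v(x)\,dx,\tag{9}$$

$$\mathbb E\Big[\psi\,\frac{g_{v_{k+1}}(Q^*)}{f_{v_{k+1}}(Q^*)}\Big]=\mathbb E\int\chi(x)\sum_cg_c(x)\mathbf 1\{Y'_c<x\}\,dx.\tag{10}$$

For $M$, take $g_u(x)=f_u(x+a)$, and enlarge the indicator in (10) to $\mathbf 1\{Y'_c<x+a\}$. Then (10) is at most

$$\mathbb E\sum_c\chi(Q_c-a)\mathbf 1\{Q_c>Y'_c\}\le\mathbb E\,\chi(Q_v-a),$$

and the last expression equals (9).

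For $N$, take $g_u(x)=\min\{p_u(x-h\sigma_u),\bar\Phi(b)\}$, and let $\psi_v(x)$ vanish for $x<\mu_v+(b+h)\sigma_v$. Drop the indicator in (10). Since $\sigma_c\le\sigma_v$, Lemma 1(ii) gives

$$\mathbb E\Big[\sum_cg_c(x)\,\Big|\,\mathcal G_v\Big]\le(1+1/H)\,p_v(x-h\sigma_v).$$

Wherever $\chi(x)>0$, we have $p_v(x-h\sigma_v)=g_v(x)$. Hence (10) is at most $1+1/H$ times (9). ∎

**Proposition 2.** Under Assumption 1, let $0<\alpha\le1/20$ and $r=1+\alpha$. Let $b>0$ satisfy $b^2\ge\max\{2\log(AH),\,2/\alpha\}$. Put $s=e^{-\alpha^2b^2/4}$ and $\lambda=\sqrt2\,r^4b$. Then

$$P(\sigma_k\ge s\text{ and }R_k>\lambda\text{ for some }k)\le b^2s.$$

*Proof.* Define three intermediate levels,

$$\lambda_1=rb,\qquad\lambda_2=r^3b,\qquad\lambda_3=\sqrt2\,r^3b.$$

For $j\ge0$, let *epoch* $j$ consist of the indices $k$ with $\sigma_k\in(r^{-j-1},r^{-j}]$. Epochs are intervals by Lemma 1(i). Since $\log r\ge\alpha/2$, at most $1+\alpha b^2/2\le\alpha b^2$ epochs can contain an index with $\sigma_k\ge s$.

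Let $\tau_j$ be the first index in epoch $j$ with $R_k>\lambda_2$, or $\infty$ if there is none. It is a stopping time for $(\mathcal O_k)$. We bound four kinds of event.

*(I) $R_1>\lambda_2$.* This has probability at most $A\bar\Phi(\lambda_2)\le e^{-(r^6-1)b^2/2}\le s$.

*(II) $R_k\le\lambda_2$ and $R_{k+1}>\lambda_3$ for some $k$.* The node $v=v_k$ must satisfy $Y_v\le\mu_v+\lambda_2\sigma_v$. Given $\mathcal G_v$, some child has $Q_c>\mu_c+\lambda_3\sigma_c$ with probability at most $A\bar\Phi(\lambda_3)$. By Lemma 1(iii) and (2), the total probability is at most

$$AH\,\frac{\bar\Phi(\lambda_3)}{\bar\Phi(\lambda_2)}\le e^{b^2/2-(\lambda_3^2-\lambda_2^2)/2}=e^{-(r^6-1)b^2/2}\le s.$$

*(III$_j$) Some $k>\tau_j$ in epoch $j$ has $R_k\le\lambda_1$.* Use $M$ with $a=\theta r^{-j}$, where $\theta=b/3$. Within the epoch, $M_k=\exp(-tR_k-t^2/2)$ with $t=a/\sigma_k\in[\theta,r\theta)$. At $\tau_j$ and at the index $k$ in question, therefore,

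$$M_{\tau_j}\le e^{-\theta\lambda_2-\theta^2/2},\qquad M_k\ge e^{-r\theta\lambda_1-r^2\theta^2/2}.$$

Apply the maximal inequality for nonnegative supermartingales, conditionally at $\tau_j$. The probability is at most

$$\exp\Big(-\theta(\lambda_2-r\lambda_1)+\tfrac12(r^2-1)\theta^2\Big)\le e^{-\alpha b^2/3+\alpha b^2/6}\le s.$$

*(IV$_j$) $R_{\tau_j}\le\lambda_3$, and from $\tau_j$ the residual stays above $\lambda_1$ until an index $k$ with $R_k>\lambda$ and $\sigma_k\ge s$.* Use $N$ with $h=\alpha b$, so that $b+h=\lambda_1$. When $R_k\ge\lambda_1$,

$$N_k=\sigma_kJ(R_k),\qquad\text{where } J(x)=\bar\Phi(x-h)/\phi(x).$$

By (2) and $hb\ge2$, we have $(\log J)'(x)\ge h-1/b\ge h/2$ for $x\ge\lambda_1$.

Start the process $(1+1/H)^{-k}N_k$ at $\tau_j$, and stop it when $R_k\le\lambda_1$ or $\sigma_k=0$. By Lemma 3 it is a nonnegative supermartingale. The maximal inequality bounds the probability by

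$$\frac{e\,J(\lambda_3)}{s\,J(\lambda)}\le\frac es\,e^{-h(\lambda-\lambda_3)/2}\le\frac es\,e^{-\alpha^2b^2/2}=es.$$

We now check that these events cover the event in the proposition. Suppose that $\sigma_k\ge s$ and $R_k>\lambda$, and that neither (I) nor (II) occurs. Let $i$ be the smallest index such that $R_i,\dots,R_k$ all exceed $\lambda_1$. Let $l$ be the first index in $[i,k]$ with $R_l>\lambda_2$. Then $l>1$ and $R_{l-1}\le\lambda_2$, so $R_l\le\lambda_3$.

Let $j$ be the epoch of $l$. If $\tau_j=l$, then (IV$_j$) occurs. Otherwise $\tau_j<i-1<l$. In that case $i-1$ lies in epoch $j$ and $R_{i-1}\le\lambda_1$, so (III$_j$) occurs.

The total probability is at most $2s+(1+e)\alpha b^2s\le b^2s$. ∎

**The regret bound.** Given $\mathcal F_t$, the leaf $z_t$ is independent of the tree and has the law of $z_t^*$. Hence

$$\mathbb E[Q^*-Q_{z_t}\mid\mathcal F_t]=\mathbb E[Q_{z_t^*}-\mu_{z_t^*}\mid\mathcal F_t].$$

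Let $K=\sqrt{2\log(AT^2)}\le\sqrt{6\log T}$. We have

$$Q_{z_t^*}-\mu_{z_t^*}\le K\sigma_{z_t^*}+\sum_{u\in\mathcal Z_t}(Q_u-\mu_u-K\sigma_u)_+.$$

There are at most $AT$ leaves, and each summand has conditional mean at most $\phi(K)\le1/(AT^2)$. Since $Q_{A_{\rm root}(z_t)}\ge Q_{z_t}$,

$$\mathbb E[\mathrm{Regret}(T)]\le\sum_{t=1}^T\mathbb E[Q^*-Q_{z_t}]\le1+K\sum_{t=1}^T\mathbb E\,\sigma_{z_t^*}.\tag{11}$$

Set $\alpha=\gamma/20$ and $b^2=2\log T/(3+\gamma)\ge2\log(AH)$. If $b^2<2/\alpha$, then $T$ is bounded in terms of $\gamma$, and (11) with $\sigma\le1$ suffices. Otherwise take $r$, $s$ and $\lambda$ from Proposition 2.

Let $G_t(x)=P(Q^*\le x\mid\mathcal F_t)$ and $q_t(u)=P(z_t^*=u\mid\mathcal F_t)$. By independence of the leaf values, $q_t(u)\ge p_u(x)G_t(x)$ for every leaf $u$ and every $x$. Define

$$U_t=\big\{\sigma_{z_t^*}\ge s,\quad Q^*\le\mu_{z_t^*}+\lambda\sigma_{z_t^*},\quad G_t(Q^*)\ge s\big\}.$$

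Taking $x=Q^*$ shows that $q_t(z_t^*)\ge s\bar\Phi(\lambda)$ on $U_t$. Therefore

$$P(U_t,\ z_t=z_t^*)\ge s\bar\Phi(\lambda)P(U_t).$$

Whenever the event on the left occurs, a new node of the optimal branch is expanded. This happens at most $H$ times, so $\sum_tP(U_t)\le H/(s\bar\Phi(\lambda))$.

Since $G_t$ is the conditional distribution function of $Q^*$, we have $P(G_t(Q^*)<s)\le s$. Also $\mathbb E\,\sigma_{z_t^*}\le s+P(\sigma_{z_t^*}\ge s)$. Proposition 2 now yields

$$\frac1T\sum_{t=1}^T\mathbb E\,\sigma_{z_t^*}\le(2+b^2)s+\frac{H}{Ts\bar\Phi(\lambda)}.\tag{12}$$

By (2), $1/\bar\Phi(\lambda)=O(b\,e^{r^8b^2})$. Moreover, $H\le e^{b^2/2}$, $T=e^{(3+\gamma)b^2/2}$, and

$$2r^8+\alpha^2\le2e^{0.4\gamma}+\gamma/400\le2+\gamma.$$

The last term of (12) is thus $O(bs)$. Finally, $s\le T^{-\gamma^2/3200}$. Absorbing logarithms, (11) and (12) give

$$\frac1T\sum_t\mathbb E[Q^*-Q_{z_t}]\le\varepsilon,\qquad\frac1T\sum_t\mathbb E\,\sigma_{z_t}\le\varepsilon,\qquad\varepsilon=C'_\gamma T^{-\gamma^2/4000}.\tag{13}$$

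This proves the regret bound.

**Returning a plan.** Draw $t$ uniformly from $\{1,\dots,T\}$. Run rule (1) until it selects $z_t$, and set $u_1=z_t$. Given $u_i$, repeat this procedure with $u_i$ as the root to obtain $u_{i+1}$. If $\sigma_{u_i}=0$, set $u_{i+1}=u_i$ instead.

Conditionally on the history, the subtree of $u_i$ satisfies Assumption 1 once values and labels are divided by $\sigma_{u_i}$, and its depth is at most $H$. By (13), both $Q_{u_i}-Q_{u_{i+1}}$ and $\sigma_{u_{i+1}}$ have conditional mean at most $\varepsilon\sigma_{u_i}$. After $I=\lceil4000/\gamma^2\rceil$ stages,

$$\mathbb E[Q^*-Q_{u_I}]\le I\varepsilon,\qquad\mathbb E\,\sigma_{u_I}\le\varepsilon^I=O_\gamma(1/T).$$

Complete the branch by repeatedly choosing the child with the largest mean. The conditional expected loss of each such step is at most that of $\max_c(Q_c-\mu_c)$, which is at most $\sigma_{u_I}\sqrt{2\log A}$. These steps add $O_\gamma(H\sqrt{\log A}/T)=O_\gamma(T^{-2/3})$ to the expected loss. The procedure uses at most $I(T+1)+H$ expansions. ∎

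### A.3 Proof of Theorem 3

Apply Proposition 1 with $h=\sqrt{2\log(6H^2/\delta)}$. With probability at least $1-\delta/2$, every node of the optimal branch has index at least $Q^*$. One of these nodes is always a leaf, so every selected leaf then has index at least $Q^*$.

On this event, the first selected leaf with $\sigma_u=0$ has value $\mu_u=Q^*$. By Lemma 1(i), all its descendants report their exact values. Greedy descent therefore completes an optimal plan in at most $H$ expansions.

Every node expanded earlier has $\sigma_u>0$ and $Y_u\le Q^*\le\mu_u+\lambda\sigma_u$. By Lemma 1(iii) and Markov's inequality, with probability at least $1-\delta/2$ the tree contains at most $2H/(\delta\bar\Phi(\lambda))$ such nodes. Since $\lambda^2=O(\log(AH/\delta))$, the bound (2) shows that the total number of expansions is $(AH/\delta)^{O(1)}$. ∎
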